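# ONE PAIRWISE OPERATOR CAN HIDE ANY FINITE SET OF RATIONAL LATENT COORDINATE CHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incidence-structured factor models build each latent mode from the units of a hypergraph. A recent example gives two incidences that share a pairwise operator and whose latents differ by one reflection. We determine how large this ambiguity can be for unsmoothed factors with unknown site-specific observation maps. For every $D\ge2$ and every finite set of invertible rational $D\times D$ matrices, we construct incidences with one pairwise operator and one weighted line graph. They carry models with identical observations whose latents differ by the prescribed matrices, up to coordinate signs. Each incidence, once known, identifies the latents for every number of modes above one and every legal assignment. One operator and one observed law are therefore compatible with every latent DAG on $D$ nodes. The construction also gives the exact worst-case latent recovery score of pairwise estimators on linear Gaussian models over identifying incidences. It is $\Gamma(D/2)/(\sqrt\pi\,\Gamma((D+1)/2))\sim\sqrt{2/(\pi D)}$ for dependent latents and asymptotically $\sqrt{2\ln D/D}$ for independent latents. An estimator that ignores the operator attains both values, while one that reads the incidence scores $1$.

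## 1 INTRODUCTION

Latent causal discovery explains many spatial signals by a few latent series and a causal graph among them. Anonymous (2027), henceforth ISF, ties the latents to known memberships: each mode is a weighted union of hyperedges. Heat kernels and spectral hypergraph convolutions receive these memberships only through a pairwise operator, the weighted clique expansion. ISF Theorem 2 shows that this can matter. Two incidences on six sites share their operator, each identifies four latents, and the two sets of latents differ by a reflection.

That example leaves the size of the loss open. Its operator narrows the latents to two candidates, and ISF Appendix C.1 notes that it gives no uniform bound on pairwise estimators. There are also reasons to expect a small loss. In the committee experiments of ISF, every hyperedge is reconstructed from the operator. Moreover, two matrices with the same Gram matrix differ by an orthogonal map, which suggests that at worst a rotation is lost.

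We show that in the worst case the operator is of no help. Without any structural input, the observed law of an indecomposable model determines its latents up to an affine map (ISF Theorem 3). We realize any finite set of rational linear maps among incidences that share their operator. Each of these incidences is *rigid*, a property that identifies every model on it with at least two modes. The ambiguity thus comes entirely from passing to pairs.

Our contributions, all for the unsmoothed factor at the population level, are:

- A universality theorem for rigid incidences with common pairwise data, using linear site maps that differ between the models (Section 4);
- One operator and one observed law that carry every latent DAG on $D$ nodes, and the exact minimax recovery score of pairwise estimators on linear Gaussian models (Section 5);
- Limits on the loss: anchors with bridges remove it, and a shared observation map confines it to scaled rotations (Section 5.1).

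## 2 Related Work

**Hypergraphs with a common projection.** Distinct binary matrices that agree in both $HH^\top$ and $H^\top H$ are called Gram mates (Kirkland, 2018). Kim & Kirkland (2022) construct them by changing signs of singular values. Our incidences are Gram mates of this kind, and the local move we use is the reflection of ISF Theorem 2. Wang & Kleinberg (2024) study reconstruction from projections. LaRock & Lambiotte (2025) enumerate hypergraphs with a common projection and suggest the weighted line graph as a remedy. Our bounds hold when the line graph is supplied as well. Apart from ISF, these works concern the hypergraph rather than a latent model on it.

**Identifiability.** We use the affine reduction of ISF, which follows Lyu & Fu (2022). What remains after it is a blind gain calibration problem (Li et al., 2017). Our sites are chosen so that a matrix of their loadings has rank one. Determinantal varieties play a similar role as critical configurations in multiview geometry (Bertolini et al., 2021). The new step is to lift such a configuration to binary incidences, each of which keeps one of its representations and has no ambiguity for any other assignment. Our observation that anchors are visible in the operator is analogous to recovering a factor structure from its parent-sharing graph when each factor has a unique child (Kim & Zhou, 2026).

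## 3 Problem setup

**Incidences and pairwise data.** An incidence $H\in\{0,1\}^{L\times M}$ has $L$ sites and $M$ distinct units, with weights $w_e>0$, sizes $\delta_e$ and site degrees $\deg=Hw>0$. Weights equal one unless stated otherwise. The pairwise operator is $A_{\rm ce}=H\,\mathrm{diag}(w/\delta)H^\top$, and its row sums are the degrees. The *pairwise data* are $(A_{\rm ce},HH^\top,H^\top H)$. They include the unit sizes and the weighted line graph.

**Models.** A matrix $U\in\mathbb R_{\ge0}^{M\times D}$ is *legal* if its columns have disjoint nonempty supports. A model $\theta$ on $H$ is

$$X_v^{(t)}=g_v\big(F_v^\top Z^{(t)}\big)+\varepsilon_v^{(t)},\qquad F=\mathrm{diag}(\deg)^{-1}HU,$$

with $U$ legal. This is the atom class of ISF, with the weights absorbed into $U$. The noiseless signal is $m_\theta(Z^{(t)})$, where $m_\theta(z)=(g_v(F_v^\top z))_v$.

**Standing assumptions.** We keep assumptions (A0) to (A3) of ISF. The noise is independent across sites and times and of $Z$. It has a known law, common to all models, whose characteristic function is nonzero almost everywhere. Each $g_v$ is a $C^2$ diffeomorphism of $\mathbb R$, $F$ has rank $D$, and $Z^{(t)}$ has full support.

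**Affine reduction.** Call $F$ *indecomposable* if its nonzero rows cannot be split into two nonempty sets whose spans meet only at zero. We use ISF Lemma 2 and Theorem 3, which do not refer to the incidence. If $\theta$ and $\hat\theta$ have the same observed law, then $\Theta=m_\theta^{-1}\circ m_{\hat\theta}$ is a diffeomorphism that carries the law of $\hat Z$ to that of $Z$. If also $D\ge2$ and $F$ is indecomposable, then

$$\Theta(\hat z)=J\hat z+z_0,\qquad C\hat F=FJ,\tag{1}$$

with $J$ invertible and $C$ invertible diagonal. The latents are *identified* when $J$ must be monomial.

**Rigid incidences.** Two vectors are *parallel* if they are linearly dependent, that is, if $p\wedge q:=pq^\top-qp^\top=0$.

**Definition 1** (Rigidity). A binary matrix $H$ with independent columns is *rigid* if the following holds for every $s\ge2$, all legal $U,\hat U\in\mathbb R^{M\times s}$ and every invertible $J$. If each row of $H\hat U$ is parallel to the same row of $HUJ$, then $\hat U=\kappa UJ$ for a scalar $\kappa$.

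On a rigid incidence, every model with at least two modes is identified against every other model on that incidence (Lemma 1 in Appendix A).

## 4 Universal twins

All proofs are in Appendices A to C.

**Theorem 1** (Universality). *Let $D\ge2$ and $J_1,\dots,J_K\in\mathrm{GL}_D(\mathbb Q)$. There are incidences $H_1,\dots,H_K$ on the same sites and diagonal sign matrices $S_1,\dots,S_K$ such that:*

*(i) All $H_k$ have the same pairwise data.*

*(ii) For every process $\xi^{(t)}\in\mathbb R^D$ with full-support marginals, each $H_k$ carries a model with linear site maps and latents $S_kJ_k\xi^{(t)}$. The $K$ models have the same noiseless signal on every sample path.*

*(iii) Every $H_k$ is rigid.*

The construction first builds one incidence that carries all $K$ models on disjoint sets of units. It then disables all but one of them by reflections that the pairwise data do not register.

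**Rank-one loads.** Choose $z^\circ\in\mathbb R^D$ such that no $J_k^{-\top}z^\circ$ has a zero entry. Choose $S_k$ so that $B_k=(S_kJ_k)^{-\top}$ satisfies $B_kz^\circ>0$. Let $\mathcal G=[K]\times[D]$, whose elements we call *groups*, and define $y:\mathbb R^K\times\mathbb R^D\to\mathbb R^{\mathcal G}$ by

$$y(a,z)_{kd}=a_k\,(B_kz)_d.\tag{2}$$

Let $\mathcal Z$ be a product of $D$ three-element sets of rationals inside the open cone $\{z:B_kz>0\text{ for all }k\}$, and put $Y=y(\{1,2,3\}^K\times\mathcal Z)$. The set $Y$ affinely spans $\mathbb R^{\mathcal G}$ (Lemma 3). After multiplying $\mathcal Z$ by a suitable integer, we may assume two further properties. All entries of vectors in $Y$ are integers at least $3$, and the interior of $\mathrm{conv}\,Y$ contains a cube $n^\star+[0,1]^{\mathcal G}$ with $n^\star$ rational. Let $N$ exceed the largest entry by two.

**Units and sites.** Each group has $N$ *bulk* units and four *switch* units, so $M=KD(N+4)$. A site is a binary row $r=(x,\tau)$ with bulk part $x$ and switch part $\tau$. Let $\mathcal T$ be the set of binary $\tau$ with an even number of ones in every group. Let $n(x)\in\mathbb R^{\mathcal G}$ hold the group sums of $x$, and let $\tau^1\in\mathbb R^{\mathcal G}$ hold the first switch entry of each group. The *load* of $r$ is $n(x)+\tau^1$. A row is *admissible* if $\tau\in\mathcal T$ and its load lies in $Y$.

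The reference incidence $H_0$ lists all admissible rows, with multiplicities given by the following distribution. Draw $\tau$ uniformly from $\mathcal T$. Draw the load from a rational distribution on $Y$ with full support and mean $n^\star+\tau^1$, which exists because this point is rational and interior. Then draw $x$ uniformly among binary vectors with the required group sums. Clearing denominators gives $H_0$.

**Switches.** Take the reflection of the six-site example,

$$O=I-\tfrac12uu^\top,\qquad u=(1,-1,-1,1)^\top.$$

It exchanges $1001$ and $0110$ and fixes the other six even patterns. Let $R_k$ act as $O$ on the switch units of each group $(j,d)$ with $j\ne k$, and as the identity elsewhere. We set

$$H_k=H_0R_k,\tag{3}$$

which is binary. Model $k$ uses the legal matrix $U_k$ whose column $d$ indicates the bulk units and the first switch unit of group $(k,d)$. In $H_k$, the footprints of another model $j$ would need the amplitudes $R_kU_j$. These are illegal, since $Oe_1=\frac12(1,1,1,-1)^\top$ has a negative entry. The main work of the proof is to exclude every other ambiguity.

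**Size.** The incidences are dense, repeat rows, and can have exponentially many sites. If only $A_{\rm ce}$ and the degrees must agree, and weights $w_e=\delta_e$ are allowed, then $M(M+1)/2$ sites suffice (Appendix B.3).

## 5 What pairwise estimators can recover

**The causal graph.** A linear acyclic model with independent non-Gaussian innovations has a DAG that is determined by its law (Shimizu et al., 2006). Even within this class, the pairwise data can leave the graph arbitrary.

**Corollary 1** (Every DAG at once). *For every $D\ge2$ there are one set of pairwise data and one observed law with the following property. For every DAG $G$ on $[D]$, some rigid incidence with these data carries a model with this law whose latents follow a linear non-Gaussian acyclic model with graph $G$. Given that incidence, $G$ is identified within this class up to relabeling.*

**The latent coordinates.** A *pairwise estimator* receives the pairwise data, the exact law of $X$ and a random seed. It returns a measurable encoder $\varphi:\mathbb R^L\to\mathbb R^D$. This covers heat kernels, spectral convolutions and any reconstruction of hyperedges from the operator. We apply the encoder to the noiseless signal, $\hat Z=\varphi(m_\theta(Z))$, and use the population version of the score in ISF,

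$$\mathrm{MCC}=\frac1D\max_\pi\sum_d\big|\mathrm{corr}(Z_d,\hat Z_{\pi(d)})\big|.$$

Undefined correlations count as zero.

Let $\mathcal P_D$ consist of all $D$-mode models on rigid incidences of any size, with linear site maps and latents i.i.d. $\mathcal N(0,\Sigma)$ over time for some $\Sigma\succ0$. Let $\mathcal P_D^\perp$ be the subclass with $\Sigma=I$. Write

$$\mathcal V(\mathcal P)=\sup_{\text{pairwise estimators}}\ \inf_{\theta\in\mathcal P}\ \mathbb E\,\mathrm{MCC}.$$

For a matrix $J$ with unit rows and vectors $b=(b_1,\dots,b_D)$ in the unit ball of $\mathbb R^D$, put $\Phi(J,b)=D^{-1}\max_\pi\sum_d|(Jb_{\pi(d)})_d|$.

**Theorem 2** (Exact minimax score). *For every $D\ge2$, with $R$ Haar distributed on the orthogonal group,*

$$\mathcal V(\mathcal P_D)=\frac{\Gamma(D/2)}{\sqrt\pi\,\Gamma((D+1)/2)},\qquad \mathcal V(\mathcal P_D^\perp)=\max_b\,\mathbb E\,\Phi(R,b).$$

*As $D\to\infty$, these values are asymptotic to $\sqrt{2/(\pi D)}$ and $\sqrt{2\ln D/D}$. One estimator attains both without using the pairwise data. An estimator that receives $H$ attains $\mathrm{MCC}=1$ on all of $\mathcal P_D$.*

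The optimal estimator whitens the signal and projects it on randomly rotated directions. At $D=10$ and $D=20$, the dimensions of the ISF experiments, the first value is about $0.26$ and $0.18$. It is approached by strongly correlated latents, and the second value shows that the score tends to zero for independent latents too. Small incidences already give the second rate.

**Proposition 1** (A small family). *If $D\ge2$ is the order of a Hadamard matrix, there are rigid incidences with $2D-1$ sites, $D$ units and common pairwise data that carry models in $\mathcal P_D^\perp$ with identity site maps. Every pairwise estimator has $\mathbb E\,\mathrm{MCC}\le(1+\sqrt{2\ln 2D})/\sqrt D$ on one of these models.*

### 5.1 Limits on the loss

The models of Theorem 1 have no anchors and use different site gains. Both features are needed. A model has *anchors* if every mode has a unit containing a site that lies in no other unit. It has *bridges* if the graph that joins modes sharing a site is connected. These are conditions (C1) and (C2) of ISF.

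**Proposition 2** (When the operator helps). *Let two models with $D\ge2$ have the same observed law, on weighted incidences with the same $A_{\rm ce}$.*

*(a) If one of them has anchors and bridges, their latents are related by a monomial affine map.*

*(b) If both incidences have independent columns and the models share their site maps, their latents are related by $\Lambda_1R\Lambda_2$, with $R$ orthogonal and $\Lambda_1,\Lambda_2$ diagonal.*

Theorem 1 also cannot extend to triple co-occurrences. By Jennrich's theorem (Harshman, 1970), the tensor $\sum_eH_{\cdot e}^{\otimes3}$ determines $H$, up to column order, among matrices with independent columns.

## 6 CONCLUSION

Incidences that each identify all their models with at least two modes can share their pairwise data and disagree on the latents by any finite set of rational linear maps. In the worst case over linear Gaussian models, the pairwise data do not improve the recovery score at all. These statements concern constructed incidences and are consistent with successful reconstruction on random ones. We do not know the smallest incidences that realize a given set of maps.

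## A RIGIDITY

**Lemma 1** (Rigidity identifies the latents). *If two models with $D\ge2$ on a rigid incidence have the same observed law, then (1) holds with $J$ monomial.*

*Proof.* Suppose $HU$ were decomposable. Let $J'$ act on row vectors as $1$ on one of the two spans and as $2$ on the other. Corresponding rows of $HU$ and $HUJ'$ are parallel, so $U=\kappa UJ'$. Then $J'$ is scalar, a contradiction.

Hence (1) applies, and rigidity gives $\hat U=\kappa UJ$ with $\kappa\ne0$. Every mode of $U$ has a unit, so every row of $J$ is a multiple of a row of $\hat U$ and has at most one nonzero entry. Since $J$ is invertible, it is monomial. □

**Lemma 2** (Complements). *A binary matrix with independent columns is rigid if it contains the all-ones row and the complement of every other row.*

*Proof.* Take $U,\hat U,J$ as in Definition 1. Rescale the columns of $U$ and $\hat U$ to sum to one, adjusting $J$. The all-ones row makes $\mathbf 1^\top J$ parallel to $\mathbf 1^\top$, so we may scale $J$ to have $\mathbf 1^\top J=\mathbf 1^\top$. Put $E=\hat U-UJ$, so that $E^\top\mathbf 1=0$. A row $r$ and its complement give

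$$\hat U^\top r\wedge E^\top r=0,\qquad(\mathbf 1-\hat U^\top r)\wedge E^\top r=0.\tag{4}$$

Adding shows that $E^\top r$ is a multiple of $\mathbf 1$. The rows $r$ span $\mathbb R^M$, so $\hat U$ and $UJ$ agree row by row modulo $\mathbf 1^\top$.

In $\mathbb R^s/\mathbb R\mathbf 1$, the vectors $e_1,\dots,e_s$ generate $s$ distinct rays. So do the rows of $J$, because $J$ induces an automorphism of this quotient. Thus $U$ and $\hat U$ use the same units and partition them in the same way. Relabel the modes so that they match. Summing over the units of mode $d$ shows that row $d$ of $J$ equals $e_d^\top$ modulo $\mathbf 1^\top$. Comparing single rows then gives $\hat U=U$.

Therefore $J=I-\beta\mathbf 1^\top$ with $\mathbf 1^\top\beta=0$, and $E=U\beta\mathbf 1^\top$. If some row had $r^\top U\beta\ne0$, then (4) would make $U^\top r$ a multiple of $\mathbf 1$, which forces $r^\top U\beta=0$. So $HU\beta=0$, whence $\beta=0$ and $E=0$. □

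## B PROOF OF THEOREM 1

### B.1 Common data and common signal

**Part (i).** Since $R_k$ is orthogonal, $H_kH_k^\top=H_0H_0^\top$.

Let $u_\gamma\in\mathbb R^M$ be $u$ placed on the switch units of group $\gamma$. For a uniformly random row $r=(x,\tau)$ of $H_0$,

$$H_0^\top H_0u_\gamma=L\,\mathbb E\big[r\,\langle r,u_\gamma\rangle\big].$$

The inner product is $2$ when $\tau_\gamma=1001$ and $-2$ when $\tau_\gamma=0110$, each with probability $1/8$, and is zero otherwise. The other switch patterns are independent of $\tau_\gamma$. Given $\tau$, a bulk entry in group $\gamma'$ has mean $n^\star_{\gamma'}/N$, which does not depend on $\tau$. Hence $H_0^\top H_0u_\gamma=(L/4)u_\gamma$.

It follows that $R_k$ commutes with $H_0^\top H_0$, so $H_k^\top H_k=H_0^\top H_0$. In particular the unit sizes agree. Every switch unit has size $L/2$, so $R_k$ commutes with $\mathrm{diag}(\delta)$, and the operators $A_{\rm ce}$ agree too.

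**Part (ii).** We have $R_kU_k=U_k$, so $H_kU_k=H_0U_k$. For each site $v$, fix $(a,z)\in\{1,2,3\}^K\times\mathcal Z$ such that its load is $y(a,z)$. In model $k$ we then have $F_v=a_kB_kz/\deg_v$. Let $g_v$ be multiplication by $\deg_v/a_k$. The signal at $v$ is

$$(B_kz)^\top S_kJ_k\,\xi^{(t)}=z^\top\xi^{(t)},$$

which does not depend on $k$. The factor has rank $D$ because $H_k$ has independent columns, as shown in Appendix B.3.

### B.2 Quadratic forms that vanish on the sites

**Lemma 3** (The grid). *A polynomial of degree at most two that vanishes on $Y$ is a quadratic form that vanishes at $y(a,z)$ for all real $a,z$. In particular, $Y$ affinely spans $\mathbb R^{\mathcal G}$.*

*Proof.* Its composition with $y$ has degree at most two in each variable and vanishes on a grid with three values per variable. The composition is therefore zero. Scaling $z$ shows that each homogeneous part of the polynomial vanishes on the image of $y$. This image spans $\mathbb R^{\mathcal G}$, as one sees by taking $a=e_k$. So the constant and linear parts are zero. □

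**Lemma 4** (Affine span). *Partition finitely many coordinates into groups. Let $Y'$ be an affinely spanning set of integer count vectors, with each count strictly between zero and the size of its group. Then the binary vectors with group sums in $Y'$ affinely span the whole space.*

*Proof.* Let an affine function vanish on these vectors. Swapping a one and a zero within a group shows that its coefficients are constant on each group. It is thus an affine function of the counts that vanishes on $Y'$, so it is zero. □

Let $\mathcal C$ be the set of real bulk vectors $x$ such that $n(x)=y(a,z)$ for some real $a,z$.

**Lemma 5** (From binary to real vectors). *A quadratic form that vanishes on all binary $x$ with $n(x)\in Y$ vanishes on $\mathcal C$.*

*Proof.* Write the form as $x^\top Wx$ with $W$ symmetric, and take distinct bulk units $i,j$ in one group $\gamma$. Let $x_0$ be binary, with zeros at $i$ and $j$ and with $n(x_0)+e_\gamma\in Y$. Subtracting the values at $x_0+e_i$ and $x_0+e_j$ gives

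$$2x_0^\top W(e_i-e_j)+W_{ii}-W_{jj}=0.$$

Entries of vectors in $Y$ lie in $[3,N-2]$, so Lemma 4 applies to $x_0$ on the units other than $i,j$. Hence $W_{ii}=W_{jj}$, and $W_{li}=W_{lj}$ for $l\ne i,j$.

Thus $W$ is invariant under permutations within groups, and

$$x^\top Wx=\psi(n(x))+\sum_\gamma c_\gamma\sum_{i\in\gamma}x_i^2$$

for a quadratic form $\psi$ and constants $c_\gamma$. On binary vectors the last term equals $c^\top n(x)$. By Lemma 3, $c=0$ and $\psi$ vanishes on the image of $y$. □

### B.3 Every twin is rigid

For each $\tau\in\mathcal T$, the bulk parts of admissible rows $(x,\tau)$ affinely span the bulk space, by Lemma 4. The set $\mathcal T$ spans the switch space. Hence $H_0$ and $H_k$ have independent columns.

Fix $k$, and let $U,\hat U,J$ satisfy the hypothesis of Definition 1 for $H_k$. Define linear maps into $\mathbb R^s$ by

$$P(r)=J^\top U^\top R_kr,\qquad Q(r)=\hat U^\top R_kr.$$

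Then $P\wedge Q=0$ on admissible rows, and we must show that $Q=\kappa P$. Put $P_0(x)=P(x,0)$ and $Q_0(x)=Q(x,0)$. Exchanging $U$ with $\hat U$ and inverting $J$ if needed, assume $\operatorname{rank}P_0\ge\operatorname{rank}Q_0$. Lemma 5, applied entrywise, gives

$$P_0\wedge Q_0=0\quad\text{on }\mathcal C.\tag{5}$$

**Separating the switches.** For $\nu\in\mathbb R^{\mathcal G}$, let $\iota(\nu)$ be the bulk vector that equals $\nu_\gamma/N$ throughout group $\gamma$. Put $x'=x+\iota(\tau^1)$, so that $n(x')$ is the load. There are linear maps $p,q$ on the switch space with

$$P(x,\tau)=P_0(x')+p(\tau),\qquad Q(x,\tau)=Q_0(x')+q(\tau).$$

For an admissible row, $x'\in\mathcal C$. By (5), the equation $P\wedge Q=0$ then becomes affine in $x'$. For fixed $\tau$ these $x'$ affinely span the bulk space. Therefore, for all real $x$ and all $\tau\in\mathcal T$,

$$P_0(x)\wedge q(\tau)=Q_0(x)\wedge p(\tau),\qquad p(\tau)\wedge q(\tau)=0.\tag{6}$$

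Parametrize $\mathcal C$ by $x=\iota(y(a,z))+\omega$ with $\omega\in\ker n$. This substitution turns a linear form in $x$ into a bilinear form in $(a,z)$ plus a linear form in $\omega$. It is injective on linear forms because $\mathcal C$ spans the bulk space. Equation (5) becomes an identity in the polynomial ring $\mathbb R[a,z,\omega]$.

**Case 1: $P_0=0$.** Then $Q_0=0$, so $U$ and $\hat U$ use only switch units. The switch parts of the rows of $H_k$ range over $\mathcal T$, which contains $\mathbf 1$ and is closed under complements. Lemma 2 gives the claim.

**Case 2: $P_0$ has rank one.** Write $P_0(x)=\ell(x)b$. By (5), $\ell\cdot(b\wedge Q_0)=0$ in the polynomial ring. Hence $Q_0(x)=\ell'(x)b$ for a linear form $\ell'$.

All bulk units used by $U$ belong to one mode $d$, and $b$ is parallel to $J^\top e_d$. Every other mode contains a switch unit, and $R_k$ fixes $(0,\mathbf 1)$. So $U^\top R_k(0,\mathbf 1)$ has a positive entry outside position $d$, which gives $b\wedge p(\mathbf 1)\ne0$.

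The first equation of (6) at $\tau=\mathbf 1$ now gives $\ell'=\kappa\ell$. By (6), the vector $q(\tau)-\kappa p(\tau)$ is parallel to both $b$ and $p(\tau)$. It therefore vanishes whenever $b\wedge p(\tau)\ne0$. This condition holds at $\mathbf 1$, and hence for at least one of each pair $\tau,\mathbf 1-\tau$. By linearity $q=\kappa p$, so $Q=\kappa P$.

**Case 3: $P_0$ has rank at least two.** In the polynomial ring, write $P_0=fh$, where $f$ is a greatest common divisor of the entries and the vector $h$ has coprime entries. By (5) and unique factorization, $Q_0=f'h$ for a polynomial $f'$.

Suppose first that $f'=\kappa f$. Then $Q_0=\kappa P_0$, and (6) makes $q(\tau)-\kappa p(\tau)$ parallel to every vector in the image of $P_0$. This image has dimension at least two, so $q=\kappa p$ and $Q=\kappa P$.

It remains to exclude linearly independent $f,f'$. Give $a$ and $z$ degree one and $\omega$ degree two. The entries of $P_0$ and $Q_0$ are then homogeneous of degree two, so $f$ and $f'$ are homogeneous of one common degree. Degree zero contradicts independence. Degree two makes $h$ constant, which contradicts the rank. So $f$, $f'$ and the entries of $h$ are linear forms in $(a,z)$. In particular, $P_0$ and $Q_0$ do not involve $\omega$ and are bilinear in $(a,z)$.

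Split $f=f_a+f_z$ and $h=h_a+h_z$ according to the two sets of variables. Bilinearity gives $f_ah_a=0$ and $f_zh_z=0$, and likewise for $f'$. Hence $h$ involves only one of the two sets, while $f$ and $f'$ involve only the other. Equation (6) reads

$$h\wedge\big(f\,q(\tau)-f'\,p(\tau)\big)=0.$$

The values of $h$ span the image of $P_0$, and they vary independently of the second factor. So $f\,q(\tau)=f'\,p(\tau)$. The independence of $f$ and $f'$ gives $p=q=0$.

Thus $P$ and $Q$ are linear functions of the load $(U_j^\top r)_{j\in[K]}$. Every column of $U$ and of $\hat U$ is therefore a linear combination of the columns of $R_kU_1,\dots,R_kU_K$. For $j\ne k$, column $d$ of $R_kU_j$ equals $\frac12(1,1,1,-1)^\top$ on the switch units of group $(j,d)$, where all the other columns vanish. Since $U$ and $\hat U$ are nonnegative, its coefficient must be zero.

So $P$ and $Q$ are linear functions of $U_k^\top r$ alone. By (2), the variable $a_k$ divides every entry of $fh$ and of $f'h$. The entries of $h$ are coprime, so both linear forms $f$ and $f'$ are multiples of $a_k$. This contradicts their independence and proves (iii). □

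**Fewer sites.** Keep at most $M(M+1)/2$ rows of $H_0$ whose matrices $rr^\top$ span those of all rows, and keep the same sites in every $H_k$. A quadratic form that vanishes on the kept rows vanishes on all rows. This preserves column independence and rigidity. With $w_e=\delta_e$, the operator is $H_kH_k^\top$, which does not depend on $k$. The proof of (ii) is unchanged.

## C PROOFS FOR SECTION 5

**Proof of Corollary 1.** For each DAG $G$, let $W_G$ be a rational coefficient matrix with support $G$. Apply Theorem 1 to all the matrices $J_G=(I-W_G)^{-1}$, with $\xi^{(t)}$ having independent Laplace coordinates and i.i.d. over time. The latents of model $G$ satisfy

$$Z=S_GW_GS_G\,Z+S_G\,\xi,$$

a linear non-Gaussian model with graph $G$. By Lemma 1, any equivalent model on the same incidence has latents that are, in law, a monomial affine image of $Z$. Such maps preserve this class and only relabel the graph. The identifiability theorem of Shimizu et al. (2006) completes the proof. □

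**Proof of Theorem 2.** *Upper bounds.* Apply Theorem 1 with $\xi\sim\mathcal N(0,I)$. A pairwise estimator has the same input and the same signal in all $K$ models. Given its seed, $\hat Z$ is therefore one function of $\xi$. Put $b_i=\mathrm{Cov}(\xi,\hat Z_i)/\mathrm{sd}(\hat Z_i)$, or $b_i=0$ if the correlations are undefined. Bessel's inequality gives $\|b_i\|\le1$. The score in model $k$ is $\Phi(\bar J_k,b)$, where $\bar J_k$ is $J_k$ with normalized rows.

The function $\Phi(\cdot,b)$ is $1$-Lipschitz in the largest distance between corresponding rows. Normalized rational invertible matrices are dense in the compact set of matrices with unit rows, so we may take the $\bar J_k$ to form an $\epsilon$-net of this set. Rounding any random matrix $J$ with unit rows to the net defines a prior on the $K$ models. Averaging over it gives

$$\min_k\mathbb E\,\mathrm{MCC}\le\max_b\mathbb E\,\Phi(J,b)+\epsilon.\tag{7}$$

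Let all rows of $J$ equal one uniform unit vector $\zeta$. Then $\mathbb E\,\Phi(J,b)=D^{-1}\sum_i\mathbb E|\zeta^\top b_i|\le\mathbb E|\zeta_1|$, which is the first value in the theorem. For $\mathcal P_D^\perp$, use a net of rational orthogonal matrices and take $J=R$ in (7). Such a net exists because every orthogonal matrix is a product of reflections, whose normals can be approximated by rational vectors. Let $\epsilon\to0$.

*Attainment.* Let $b^\star$ maximize $\mathbb E\,\Phi(R,b)$. Lengthening a vector cannot decrease $\Phi$, so we take all $b_i^\star$ of unit length. The observed law and the noise law determine the law of the signal, which is centered Gaussian of rank $D$. Whiten the signal to $\xi\sim\mathcal N(0,I_D)$ and output $\hat Z_i=\langle b_i^\star,R\xi\rangle$.

The standardized true latents are $J\xi$ for some $J$ with unit rows, and the score is $\Phi(JR^\top,b^\star)$. Each row of $JR^\top$ is uniform on the sphere, so the identity matching already gives $\mathbb E|\zeta_1|$. If $\Sigma=I$, then $JR^\top$ is Haar distributed, which gives the second value.

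Given $H$, choose any model on $H$ with the observed law and invert its mixing map. Lemma 1 gives $\mathrm{MCC}=1$.

*Asymptotics.* Let $\eta\sim\mathcal N(0,I_D)$ and $\mu_j=\mathbb E\max_{i\le j}|\eta_i|$, so that $\mathbb E\max_{i\le j}|\zeta_i|=\mu_j/\mathbb E\|\eta\|$. Then

$$\frac1D\sum_{j=1}^D\frac{\mu_j}{\mathbb E\|\eta\|}\ \le\ \max_b\mathbb E\,\Phi(R,b)\ \le\ \frac{\mu_D}{\mathbb E\|\eta\|}.$$

The upper bound follows from $\Phi(R,b)\le D^{-1}\sum_i\|Rb_i\|_\infty$. For the lower bound, draw the $b_i$ independently and uniformly from the sphere, and match each $Rb_i$ in turn to its unused coordinate of largest absolute value. Both rates now follow from $\mu_1=\sqrt{2/\pi}$, $\mu_j\sim\sqrt{2\ln j}$ and $\mathbb E\|\eta\|\sim\sqrt D$. □

**Proof of Proposition 1.** Let $S$ be a Hadamard matrix with rows $s_1=\mathbf 1,s_2,\dots,s_D$. For $\sigma\in\{\pm1\}^D$ with $\sigma_1=1$, let $H_\sigma$ have the row $\mathbf 1$ and, for each $j\ge2$, the two rows $(\mathbf 1\pm\sigma_js_j)/2$. It is rigid by Lemma 2. Changing $\sigma$ only permutes rows, and by orthogonality it preserves all their inner products. All units have size $D$. So the pairwise data do not depend on $\sigma$.

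Take $U=I$, identity maps and $Z=S^\top\mathrm{diag}(\sigma)\xi/\sqrt D$ with $\xi\sim\mathcal N(0,I)$. The entries of $H_\sigma Z$ are $\sqrt D\,\xi_1$ and $\sqrt D(\xi_1\pm\xi_j)/2$, so the signal does not depend on $\sigma$ either. With $b_i$ as in the preceding proof,

$$\sqrt D\,\big|\mathrm{corr}(Z_d,\hat Z_i)\big|\le1+\Big|\sum_{j\ge2}\sigma_jS_{jd}\,b_{ij}\Big|.$$

For uniform $\sigma$, the sum is sub-Gaussian with variance proxy at most one. The expected maximum of its absolute value over $i\in[D]$ is thus at most $\sqrt{2\ln2D}$. Averaging over $d$ and over the seed proves the bound for some $\sigma$. □

**Proof of Proposition 2.** *(a)* Let the model on $H$ have anchors and bridges. Anchors put every coordinate axis among the rows of $F$. A decomposition of $F$ would then split the modes into two sets with no common site, which bridges exclude. So (1) applies.

Let $v$ be an anchor site of mode $d$. Every entry of row $v$ of $A_{\rm ce}$ equals $0$ or $(A_{\rm ce})_{vv}$. In the other incidence, $(A_{\rm ce})_{vv'}$ is a sum of positive terms over the units that contain both $v$ and $v'$. Every unit there that contains $v$ must therefore equal $\{v':(A_{\rm ce})_{vv'}>0\}$. Units are distinct, so there is only one, and $\hat F_v$ has at most one nonzero entry. By (1), so does row $d$ of $J$. This holds for every $d$, so $J$ is monomial.

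*(b)* With shared site maps, $F\Theta(\hat z)=\hat F\hat z$, so $\Theta$ is an invertible linear map $J$. The degrees agree, which gives $\hat H\hat U=HUJ$. Independent columns give $H^\top A_{\rm ce}^+H=\mathrm{diag}(\delta/w)$, and likewise for $\hat H$. Hence

$$\hat U^\top\mathrm{diag}(\hat\delta/\hat w)\,\hat U=J^\top U^\top\mathrm{diag}(\delta/w)\,U\,J.$$

Legal columns have disjoint supports, so this reads $\hat\Lambda=J^\top\Lambda J$ with $\Lambda,\hat\Lambda$ positive diagonal. Thus $\Lambda^{1/2}J\hat\Lambda^{-1/2}$ is orthogonal. □
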